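# The Limits of Constraint Aggregation in Association Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the weights of a max-cut instance come from an association scheme, the semidefinite relaxation with triangle inequalities can be restricted to the Bose-Mesner algebra, where it becomes a linear program. We show that this is as far as the reduction goes for valid inequalities on a bounded number of vertices. Any family of such inequalities either never improves the bound on an association scheme, or makes the restriction change the optimal value for some scheme and some real weights. With the pentagonal inequalities the linear program is not even an upper bound, as an unweighted graph on 80 vertices shows.

**Key words:** semidefinite programming, association scheme, maximum cut problem, constraint aggregation

## 1 Introduction

Semidefinite bounds for MAX-CUT are usually tightened by adding valid inequalities, and symmetry is one way to keep the resulting programs small. Let $W$ be a real symmetric weight matrix on a vertex set $V$, with Laplacian $L=\mathrm{Diag}(We)-W$. Four times the weight of a maximum cut is
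$$z_{mc}=\max\{x^TLx:\ x\in\{-1,1\}^V\}.$$
Let $P$ be the set of positive semidefinite matrices with unit diagonal that satisfy the triangle inequalities
$$x_{hi}+x_{hj}+x_{ij}\ge-1,\qquad x_{hi}-x_{hj}-x_{ij}\ge-1 .$$
Then $z_{psd-met}=\max\{\langle L,X\rangle: X\in P\}$ is an upper bound on $z_{mc}$.

Goemans and Rendl [10] proved that if $W$ lies in the Bose-Mesner algebra $\mathcal A$ of a symmetric association scheme, then this maximum is attained in $\mathcal A$ and can be found by linear programming. They add up all triangle inequalities of the same form, and observe that the sum has its coefficient matrix in $\mathcal A$. They treat cycle inequalities likewise, and remark that they see no scheme-independent way to treat more complicated ones. Van Dam and Sotirov [6] carried the method over to coherent configurations and graph partitioning, and met the same obstacle with their independent set constraints for three or more parts. Further uses of the reduction are given by Assumpção and Coutinho [2]. If the classes of the scheme are the orbits of a group on pairs, averaging over the group handles every inequality. The difficulty lies with schemes whose regularity is only combinatorial.

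We ask for the strongest relaxation that can be restricted to the algebra in every scheme. An *inequality of order $k$* is a vector $c=(c_{ij})_{1\le i<j\le k}$, standing for $\sum c_{ij}x_{ij}\le1$. It is *valid* if it holds whenever $x_{ij}=x_ix_j$ with $x\in\{-1,1\}^k$. The left-hand side averages to zero over all cuts, so the right-hand side 1 is only a normalization. For $a\in V^k$ put
$$c(X,a)=\sum_{i<j}c_{ij}X_{a_ia_j}.$$
Let $\mathcal F$ be any family, finite or not, of valid inequalities of order $k$. A matrix $X$ *satisfies* $\mathcal F$ if $c(X,a)\le1$ for all $c\in\mathcal F$ and all tuples $a$ of distinct vertices. Let $P_{\mathcal F}$ be the set of such matrices in $P$. This covers, for instance, the exact subgraph constraints of [1]. For $W\in\mathcal A$ define
$$z_{\mathcal F}=\max\{\langle L,X\rangle:X\in P_{\mathcal F}\},\qquad \bar z_{\mathcal F}=\max\{\langle L,X\rangle:X\in P_{\mathcal F}\cap\mathcal A\}.$$
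For finite $\mathcal F$ the second problem is a linear program with one variable per class. Always $\bar z_{\mathcal F}\le z_{\mathcal F}\le z_{psd-met}$, and the result of [10] says that $\bar z_\emptyset=z_{psd-met}$.

We prove the following.

- If $\bar z_{\mathcal F}=z_{\mathcal F}$ for all schemes and all real weights, then $z_{\mathcal F}=z_{psd-met}$ for all these instances (Theorem 4). Over coherent configurations, equality fails as soon as $\mathcal F$ contains a facet of the cut polytope that is not a triangle inequality (Corollary 5).
- Adding up the copies of one inequality of the same form always gives a matrix in the algebra if and only if the support of the inequality has no $K_4$ minor (Proposition 6).
- With the pentagonal inequalities one can have $\bar z_{\mathcal F}<z_{mc}$, even for unit weights (Proposition 7).

Several ingredients come from elsewhere. Our schemes use the parity twist of Cai, Fürer and Immerman [4], with fibres reconnected as in the construction of Fon-Der-Flaass [9]. The link between treewidth and what counting can distinguish is due to Dvořák [8]. The extremal argument in Section 3 resembles the passage to the core of a valued structure by Carbonnel, Romero and Živný [5]. These works do not treat semidefinite relaxations restricted to a Bose-Mesner algebra, and we know of no earlier result that rules out an aggregation.

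**Notation:** $J$ and $e$ are the all-ones matrix and vector, $[k]=\{1,\dots,k\}$, and $e_1,\dots,e_k$ is the standard basis of $\mathbb F_2^k$. The *support* $H_c$ of $c$ is the graph on $[k]$ whose edges are the pairs $ij$ with $c_{ij}\neq0$. A *2-tree* is grown from an edge by repeatedly joining a new vertex to both ends of an existing edge; any of its edges can serve as the starting one. A graph with a $K_4$ minor contains a subdivision of $K_4$, and a graph on at least two vertices without such a minor is a spanning subgraph of a 2-tree [7].

## 2 Association Schemes with Equal Parameters

A *scheme* on a finite set $V$ is a partition of $V\times V$ into symmetric classes, one of them the diagonal, with the following property. For $(p,p')$ in class $s$, the number of $p''$ with $(p,p'')$ in class $s_1$ and $(p'',p')$ in class $s_2$ depends only on $s,s_1,s_2$. We use the same letter for a scheme and for its Bose-Mesner algebra, the space of matrices that are constant on its classes. This space is closed under ordinary and entrywise products. The orthogonal projection $\Pi$ onto it replaces each entry by the average over its class. Two schemes have *equal parameters* if their classes carry the same labels and the above numbers agree.

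We use three standard constructions.

S1. The *product* $\mathcal A\otimes\mathcal B$ has pairs of points as points and pairs of classes as classes.

S2. The scheme $\mathcal K_k$ on $[k]$ has two classes, equal and distinct. The scheme $\mathcal Z$ on $\mathbb F_2^k$ gives the pair $(z,z')$ the label $z+z'$.

S3. The *union* of $N\geq2$ schemes with equal parameters lives on the disjoint union of their point sets. Pairs inside one part keep their labels, and all other pairs get a new label $*$. We write $N\mathcal T$ for the union of $N$ copies of $\mathcal T$.

To see that a union is a scheme, let each part have $n$ points and let class $s\ne *$ have valency $n_s$. The class matrices satisfy $A_sA_*=n_sA_*$ and $A_*^2=n(N-1)(J-A_*)+n(N-2)A_*$.

We now build two schemes with equal parameters, only one of which contains a given labelled graph. Let $K$ be a subdivision of $K_4$ with vertices in $[k]$. We may assume that its branch vertices are $1,2,3,4$. Colour its six paths with colours $1,2,3$, so that opposite paths get the same colour. Let $Z_\ell\subseteq\mathbb F_2^k$ be spanned by the vectors $e_i+e_j$ for the edges $ij$ of colour $\ell$. Thus $Z_\ell$ consists of the vectors that are supported on the two paths of colour $\ell$ and have even weight on each. Paths of different colours meet only in branch vertices, so any two of $Z_1,Z_2,Z_3$ intersect in
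$$Z_0=\{0,\ e_1+e_2+e_3+e_4\}.$$

Let $\tau:\mathbb F_2^k\to\mathbb F_2$ be constant on the cosets of $Z_0$. Take as points all
$$(z,y)\in\mathbb F_2^k\times\mathbb F_2^3\quad\text{with}\quad y_1+y_2+y_3=\tau(z).$$
The label of a pair $(z,y),(z',y')$ consists of $d=z+z'$ together with the bits $y_\ell+y'_\ell$ for those $\ell\in\{1,2,3\}$ with $d\in Z_\ell$. There are three bits of sum zero if $d\in Z_0$, and at most one bit otherwise. The classes are symmetric, the diagonal is a class, and the set of labels does not depend on $\tau$.

Fix $p=(z,y)$ and $p'=(z',y')$. We count the points $p''=(z'',y'')$ for which $(p,p'')$ and $(p'',p')$ have prescribed labels, with differences $d_1$ and $d_2$. There are none unless $d_1+d_2=d$, and then $z''=z+d_1$.

- If $d_1\in Z_0$, the first label determines $p''$. Since $d_2$ and $d$ lie in the same subgroups $Z_\ell$, the label of $(p'',p')$ is determined by the first label and that of $(p,p')$. The case $d_2\in Z_0$ is symmetric.
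- Otherwise each label prescribes at most one coordinate of $y''$. Among the four points above $z''$, any two coordinates can be chosen freely. So the count is $4$, $2$ or $1$ when no coordinate, one coordinate or two different coordinates are prescribed, unless both labels prescribe the same coordinate $\ell$. In that case $d\in Z_\ell$, and the count is $2$ or $0$ according to the bit $y_\ell+y'_\ell$, which is part of the label of $(p,p')$.

Hence we have a scheme, and its parameters do not depend on $\tau$. Call it $\mathcal U$ for $\tau=0$, and $\mathcal T$ for $\tau(z)=(z_1+z_2)(z_1+z_3)$. Let $\hat d$ be the label with difference $d$ and all bits zero. In $\mathcal U$, the points $\psi(z)=(z,0)$ and $\psi(z')$ form a pair with label $\widehat{z+z'}$.

Suppose that $\mathcal T$ had points $g_i$ such that $(g_i,g_j)$ has label $\widehat{e_i+e_j}$ for every edge $ij$ of $K$. As $K$ is connected, there is a $z$ with $g_i=(z+e_i,y^i)$ for all its vertices $i$. The coordinate $y_\ell$ is constant along each path of colour $\ell$. Each path has two ends, and therefore
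$$0=\sum_{i=1}^4(y^i_1+y^i_2+y^i_3)=\sum_{i=1}^4\tau(z+e_i).$$
But the two factors of $\tau$ run through all of $\mathbb F_2^2$ on these four arguments, so the last sum is 1. This contradiction gives our first lemma.

**Lemma 1** *For every subdivision $K$ of $K_4$ with vertices in $[k]$ there are schemes $\mathcal U,\mathcal T$ with equal parameters, distinct labels $\hat d$ for $d\in\mathbb F_2^k$, and a map $\psi$ from $\mathbb F_2^k$ to the points of $\mathcal U$, such that:*

*(i) $(\psi(z),\psi(z'))$ has label $\widehat{z+z'}$ for all $z,z'$;*

*(ii) no tuple $g$ of points of $\mathcal T$ has $(g_i,g_j)$ labelled $\widehat{e_i+e_j}$ for all edges $ij$ of $K$.*

For graphs without a $K_4$ minor we need a special case of a theorem of Barahona and Mahjoub [3], which has a short proof. Let $X\in P$ and $a\in V^k$, and extend the graph to a 2-tree. On each triangle $hij$ of the 2-tree, give $(x_h,x_i,x_j)\in\{-1,1\}^3$ the probability
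$$\tfrac18\left(1+x_hx_iX_{a_ha_i}+x_hx_jX_{a_ha_j}+x_ix_jX_{a_ia_j}\right).$$
These numbers are nonnegative by the triangle inequalities, which also hold for repeated indices because all entries of $X$ lie in $[-1,1]$. The distributions agree on common edges, so they can be glued together as the 2-tree grows.

**Lemma 2** *Let $G$ be a graph on $[k]$ with no $K_4$ minor, let $X\in P$, and let $a\in V^k$. There is a random $x\in\{-1,1\}^k$ with $\mathrm E[x_ix_j]=X_{a_ia_j}$ for every edge $ij$ of $G$.*

## 3 Exploiting a Violated Inequality

Fix a family $\mathcal F$ of valid inequalities of order $k$. Let $\mathcal A$ be a partition of $V\times V$ into symmetric classes. The main case is that of a scheme, but products and the projection $\Pi$ make sense for any such partition. Suppose that $X\in P$ is constant on the classes of $\mathcal A$ and violates $\mathcal F$. We shall construct a matrix in $P_{\mathcal F}$ whose projection violates $\mathcal F$.

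The idea is to shrink $X$ until the most violated inequalities become tight, and then to perturb it in a direction that is harmless on $\mathcal T$ but not on $\mathcal U$. Many inequalities may be tight at once, and one class may occur on many of their edges. An extremal choice deals with both problems.

**Profiles.** For valid $c$, averaging $\bigl(1-\sum c_{hl}x_hx_l\bigr)(1\pm x_ix_j)\ge0$ over all cuts gives $|c_{ij}|\le1$. Passing to the closure of $\mathcal F$ does not change which matrices satisfy it, so we assume that $\mathcal F$ is compact. Put
$$m=\max\{c(X,a):\ c\in\mathcal F,\ a\in V^k\}>1,$$
where $a$ may have repeated entries. Call $(c,a)$ *critical* if it attains the maximum, and let $\rho$ be the largest value of $\|c\|_1$ for a critical pair.

A *placement* in a scheme $\mathcal B$ is a triple $(c,a,b)$, where $(c,a)$ is critical and $b$ is a $k$-tuple of points of $\mathcal B$. Label each edge $ij$ of $H_c$ by the class of $\mathcal A\otimes\mathcal B$ that contains $((a_i,b_i),(a_j,b_j))$. This labelled graph is the *shape* of the placement. Its *profile* is the vector, indexed by the classes $u$ of $\mathcal A\otimes\mathcal B$, whose $u$th entry is the sum of the $c_{ij}$ over the edges labelled $u$.

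Let $\Delta(\mathcal B)$ be the convex hull of all profiles. It is compact, and its extreme points are profiles. The *shapes of* a profile are the shapes of all placements that produce it. There are finitely many.

Every profile has $\ell_1$-norm at most $\rho$. Equality occurs in $\mathcal Z$, with $b_i=e_i$ and $\|c\|_1=\rho$, since all edges then have different labels. By convexity it also occurs at an extreme point of $\Delta(\mathcal Z)$.

**An extremal profile.** Consider all pairs $(\mathcal B,v)$, where $\mathcal B$ is a scheme and $v$ is an extreme point of $\Delta(\mathcal B)$ with $\|v\|_1=\rho$. The support $S$ of $v$ has at most $\binom k2$ elements. Choose the pair so that

1. $|S|$ is as large as possible, and
2. subject to this, $v$ has as few shapes as possible.

Since $\|v\|_1=\rho$, no cancellation occurs in a placement with profile $v$. Every edge $ij$ has a label $u\in S$, and $c_{ij}$ has the sign of $v_u$. Fix one such placement $(c,a,b)$, with shape $H$.

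Let $\mathcal C$ be any scheme. Summing coordinates over the classes of $\mathcal C$ maps $\Delta(\mathcal B\otimes\mathcal C)$ linearly onto $\Delta(\mathcal B)$. The preimage $\Phi$ of $v$ is a face, because $v$ is extreme. It is the convex hull of the profiles of those placements that extend a placement with profile $v$. As there is no cancellation, every $w\in\Phi$ satisfies
$$w_{u,s}=0\ \ (u\notin S),\qquad w_{u,s}\,v_u\ge0,\qquad \sum_s w_{u,s}=v_u. \tag{1}$$

For a map $\sigma$ from $S$ to the classes of $\mathcal C$, let $v^\sigma$ have the entry $v_u$ in position $(u,\sigma(u))$ for each $u\in S$, and zeros elsewhere. An extreme point of $\Phi$ is extreme in $\Delta(\mathcal B\otimes\mathcal C)$ and has norm $\rho$. By condition 1 its support has at most $|S|$ elements. Together with (1), this shows that
$$\text{every extreme point of }\Phi\text{ has the form }v^\sigma. \tag{2}$$

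Say that $\sigma$ *fits* a shape of $v$ if there is a tuple $g$ of points of $\mathcal C$ such that $(g_i,g_j)$ lies in class $\sigma(u)$ whenever the edge $ij$ has label $u$. We claim that
$$v^\sigma\in\Delta(\mathcal B\otimes\mathcal C)\quad\text{if and only if}\quad\sigma\text{ fits }H. \tag{3}$$
If $\sigma$ fits $H$ by means of $g$, then $v^\sigma$ is the profile of $(c,a,(b,g))$. Conversely, let $v^\sigma\in\Delta(\mathcal B\otimes\mathcal C)$. Then $v^\sigma\in\Phi$, and (1) shows that it is an extreme point. It has norm $\rho$ and support of size $|S|$. Its shapes are obtained from those shapes of $v$ that $\sigma$ fits, by renaming each label $u$ as $(u,\sigma(u))$. By condition 2 it has at least as many shapes as $v$. So $\sigma$ fits all shapes of $v$, and in particular $H$.

**Finding a $K_4$ minor.** Take $\mathcal C=\mathcal Z$, and extend $(c,a,b)$ by the tuple $(e_1,\dots,e_k)$. The resulting profile $w$ lies in $\Phi$, so by (2) it is a convex combination of points $v^\sigma\in\Phi$. Fix one $\sigma$ that occurs with positive weight. The signs in (1) give $w_{u,\sigma(u)}\neq0$ for all $u\in S$. Hence, for each $u\in S$, there is an edge $ij$ of $H$ with label $u$ such that $\sigma(u)=e_i+e_j$. Call it the *representative* of $u$, and let $G$ be the graph on $[k]$ formed by the representatives. By (3) there are $g_1,\dots,g_k\in\mathbb F_2^k$ such that, for every edge $ij$ of $H$,
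$$g_i+g_j=e_{i'}+e_{j'},\quad\text{where }i'j'\text{ represents the label of }ij. \tag{4}$$

Suppose that $G$ has no $K_4$ minor, and take the random vector $x$ of Lemma 2. Define another random vector $\xi\in\{-1,1\}^k$ by letting $\xi_i$ be the product of the $x_h$ over the support of $g_i$. For an edge $ij$ of $H$, equation (4) gives $\xi_i\xi_j=x_{i'}x_{j'}$. Since $ij$ and $i'j'$ have the same label,
$$\mathrm E[\xi_i\xi_j]=X_{a_{i'}a_{j'}}=X_{a_ia_j}.$$
Validity of $c$ now yields $m=c(X,a)=\mathrm E\sum c_{ij}\xi_i\xi_j\le1$, a contradiction.

So $G$ contains a subdivision $K$ of $K_4$. Take $\mathcal U$ and $\mathcal T$ from Lemma 1, and put $\hat\sigma(u)=\widehat{\sigma(u)}$ and $\hat v=v^{\hat\sigma}$. By (4) and Lemma 1(i), $\hat v$ is the profile of the placement $(c,a,(b,\psi(g)))$ in $\mathcal B\otimes\mathcal U$.

In the union $k\mathcal T$, on the other hand, $\hat\sigma$ does not fit $H$. A tuple that made it fit would give each edge $ij$ of $K$ the label $\widehat{e_i+e_j}$. It would then place the connected graph $K$ inside one copy of $\mathcal T$, contrary to Lemma 1(ii). By (3), $\hat v\notin\Delta(\mathcal B\otimes k\mathcal T)$, where $\hat v$ is extended by zeros on the label $*$. Hence there are a vector $f=(f(u,s))$ and a number $\gamma$ with
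$$\langle f,w\rangle<\gamma<\langle f,\hat v\rangle\quad\text{for all }w\in\Delta(\mathcal B\otimes k\mathcal T). \tag{5}$$

**The perturbation.** Let $\beta=\sum_{u\in S}v_uf(u,*)$, and choose $N$ so large that
$$\gamma':=\frac{N\langle f,\hat v\rangle+\beta}{N+1}>\gamma.$$
Let $\mathcal G$ be the union of $N$ copies of $\mathcal T$ and one copy of $\mathcal U$, and put $\mathcal D=\mathcal B\otimes\mathcal G\otimes\mathcal K_k$.

For two points $p,p'$ of $\mathcal A\otimes\mathcal D$, let $\tilde X_{pp'}$ be the entry of $X$ at their $\mathcal A$-coordinates. Let $u(p,p')$ be the class of their $\mathcal A\otimes\mathcal B$-coordinates. Let $s(p,p')$ be the class of their $\mathcal G$-coordinates if these lie in the same copy of $\mathcal T$, and let it be $*$ otherwise. In particular, $s(p,p')=*$ inside $\mathcal U$. Define a symmetric matrix $Y$ with unit diagonal by
$$Y_{pp'}=\frac{1-\varepsilon\gamma}{m}\,\tilde X_{pp'}+\varepsilon f\bigl(u(p,p'),s(p,p')\bigr)\qquad(p\ne p').$$

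For $\varepsilon=0$ we have $Y=\frac1m\tilde X+(1-\frac1m)I$. This matrix is positive definite and satisfies all triangle inequalities strictly. So $Y\in P$ for small $\varepsilon>0$.

Next let $c'\in\mathcal F$, and let $p$ be a tuple of $k$ distinct points, with $\mathcal A$-coordinates $a'$. Then
$$c'(Y,p)=\frac{1-\varepsilon\gamma}{m}\,c'(X,a')+\varepsilon h(c',p),\qquad h(c',p)=\sum_{i<j}c'_{ij}f\bigl(u(p_i,p_j),s(p_i,p_j)\bigr).$$
If $(c',a')$ is critical, then $h(c',p)=\langle f,w\rangle$ for a profile $w$ in $\mathcal B\otimes k\mathcal T$. To obtain $w$, move each index whose $\mathcal G$-coordinate lies in $\mathcal U$ to a copy of $\mathcal T$ of its own; at most $k$ copies are used in all. By (5), $h(c',p)<\gamma$ in this case.

The pairs $(c',p)$ with $h(c',p)\ge\gamma$ form a compact set. So there is a $\delta>0$ such that $c'(X,a')\le m-\delta$ for all of them, and for these pairs $c'(Y,p)\le1-\delta/m+O(\varepsilon)$ uniformly. For all other pairs, $c'(Y,p)\le(1-\varepsilon\gamma)+\varepsilon\gamma=1$ provided that $\varepsilon\gamma\le1$. Thus $Y\in P_{\mathcal F}$ for small $\varepsilon>0$.

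Finally we project. Let $s\neq*$, and consider the class $(u,s,\text{distinct})$ of $\mathcal A\otimes\mathcal D$. It has equally many pairs over each of the $N+1$ parts of $\mathcal G$. On it, the term $f\bigl(u(p,p'),s(p,p')\bigr)$ therefore averages to
$$\frac{Nf(u,s)+f(u,*)}{N+1},$$
while $\tilde X$ is constant. For the distinct points $p_i=(a_i,b_i,\psi(g_i),i)$ we get
$$c(\Pi Y,p)=1-\varepsilon\gamma+\varepsilon\gamma'>1.$$
This completes the proof of the following theorem.

**Theorem 3** *Let $\mathcal F$ be a family of valid inequalities of order $k$, and let $\mathcal A$ be a partition of $V\times V$ into symmetric classes. Suppose that some $X\in P$ is constant on these classes and violates $\mathcal F$. Then there are a scheme $\mathcal D$ and a matrix $Y\in P_{\mathcal F}$ whose projection onto $\mathcal A\otimes\mathcal D$ violates $\mathcal F$.*

## 4 Consequences for the Maximum Cut Problem

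The matrix $Y$ of Theorem 3 gives a MAX-CUT instance. Choose $c\in\mathcal F$ and a tuple $p$ of distinct points with $c(\Pi Y,p)>1$. Write $c(Z,p)=\langle C,Z\rangle$ with $C$ symmetric, and put $W=-\Pi C$. For every symmetric $Z$ with unit diagonal,
$$\langle L,Z\rangle=\langle W,J\rangle+c(\Pi Z,p).$$
This is at most $\langle W,J\rangle+1$ if $Z\in P_{\mathcal F}$ is constant on classes, and it is larger for $Z=Y$. So $\bar z_{\mathcal F}<z_{\mathcal F}$. If $\mathcal A$ is a scheme, then so is $\mathcal A\otimes\mathcal D$.

If instead no matrix of $P$ that lies in a Bose-Mesner algebra violates $\mathcal F$, then $\bar z_{\mathcal F}=\bar z_\emptyset$, and this equals $z_{psd-met}$ by [10]. We arrive at our main result.

**Theorem 4** *For every family $\mathcal F$ of valid inequalities of order $k$, exactly one of the following holds.*

*(a) For every scheme $\mathcal A$, all matrices in $P\cap\mathcal A$ satisfy $\mathcal F$. Hence $\bar z_{\mathcal F}=z_{\mathcal F}=z_{psd-met}$ for every $W\in\mathcal A$.*

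*(b) There are a scheme $\mathcal A$ and a real weight matrix $W\in\mathcal A$ with $\bar z_{\mathcal F}<z_{\mathcal F}$.*

For coherent configurations, the setting of [6], no hypothesis about schemes is needed. Let $X\in P$ be any matrix that violates $\mathcal F$, and apply Theorem 3 to the partition with classes $\{(a,a'),(a',a)\}$. The matrices that are constant on the classes of $\mathcal A\otimes\mathcal D$ are then exactly the symmetric matrices in the coherent algebra $\mathbb R^{V\times V}\otimes\mathcal D$.

Such an $X$ exists if $\mathcal F$ contains a facet of the cut polytope on $k\ge3$ vertices that is not a triangle inequality. Indeed, let $X_0$ lie in the relative interior of the facet. No triangle inequality is tight at $X_0$, since it would be tight on the whole facet. Also $X_0$ is positive definite. Otherwise a null vector $q$ of $X_0$ would satisfy $Zq=0$ for all $Z$ in the facet, and this imposes at least $k-1\geq2$ independent equations on the off-diagonal entries of $Z$. So $(1+\varepsilon)X_0-\varepsilon I$ lies in $P$ for small $\varepsilon>0$, and it violates the facet.

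**Corollary 5** *Suppose that $\mathcal F$ is violated by some matrix in $P$. This is the case if it contains a facet of the cut polytope on $k\geq3$ vertices other than a triangle inequality. Then $\bar z_{\mathcal F}<z_{\mathcal F}$ for some coherent algebra, taken in place of $\mathcal A$, and some real symmetric $W$ in it.*

We turn to aggregation in the literal sense of [10]. A *form* assigns a class of a scheme $\mathcal A$ to each edge of $H_c$. Adding $c(X,a)$ over all tuples $a$ that have a given form, repetitions allowed, gives $\langle C,X\rangle$ for a symmetric matrix $C$. The method of [10] requires that $C\in\mathcal A$.

Suppose that $H_c$ has no $K_4$ minor. We use the series and parallel rules, see [12]. Extend $H_c$ to a 2-tree, with the prescribed class matrices on the old edges and $J$ on the new ones. Fix an edge $ij$ of $H_c$, and sum out the other vertices one at a time, each when it has degree two. If its two edges carry $B_1,B_2$ and the opposite edge carries $B_3$, the latter is replaced by the entrywise product of $B_3$ and $B_1B_2$. This stays in $\mathcal A$. The matrix left on $ij$ counts the tuples of the given form with prescribed $a_i,a_j$. Since $C$ is a linear combination of these matrices, $C\in\mathcal A$.

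Suppose now that $H_c$ contains a subdivision $K$ of $K_4$. In the union of the schemes $\mathcal U$ and $\mathcal T$ of Lemma 1, consider the form $ij\mapsto\widehat{e_i+e_j}$. Tuples of this form exist, and all of them place $K$ in $\mathcal U$. The class of an edge of $K$ is assigned to no other edge. On that class, $C$ is nonzero somewhere in $\mathcal U$ and vanishes throughout $\mathcal T$. So $C$ is not in the algebra.

**Proposition 6** *The aggregated matrix $C$ lies in the Bose-Mesner algebra for every scheme and every form if and only if $H_c$ has no $K_4$ minor.*

Validity played no role in this argument. It therefore also applies to the independent set constraints of [6] for $r\geq3$ parts, whose support is $K_{r+1}$.

In case (b) of Theorem 4 one might hope that $\bar z_{\mathcal F}$ is simply a better upper bound. Already the pentagonal inequality $\sum_{1\le i<j\le5}x_{ij}\ge-2$ shows that it need not be a bound at all. We use the construction of [4] over $K_5$.

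For a sign $\pi=\pm1$, take the 40 points $(i,y)$ with $i\in[5]$, $y\in\{-1,1\}^{[5]\setminus\{i\}}$ and $\prod_jy_j=\pi$. The eight points with a given $i$ form a *fibre*. Let $B$ be the 0,1-matrix of the relation of lying in the same fibre, and let $R$ be the permutation matrix of $(i,y)\mapsto(i,-y)$. Let $M$ vanish inside the fibres, and put $M_{(i,y),(j,y')}=y_jy'_i$ for $i\ne j$. Within a fibre, any two coordinates of $y$ are independent and uniform. It follows that
$$M^2=32(I-R),\quad RM=-M,\quad BM=JM=0,\quad R^2=I,\quad RB=B,\quad B^2=8B .$$
Hence $I$, $R$, $B-I-R$ and $\frac12(J-B\pm M)$ are the class matrices of a scheme whose parameters do not depend on $\pi$. Let $\Gamma_\pi$ be the graph with adjacency matrix $A=\frac12(J-B-M)$. It is 16-regular and has 320 edges, 32 between any two fibres.

For $\pi=-1$, the vector $x(i,y)=\frac12\sum_jy_j$ has entries $\pm1$. It satisfies $Bx=0$ and $Mx=8x$, so $Ax=-4x$. It therefore cuts $\frac14\cdot(16+4)\cdot40=200$ edges of $\Gamma_{-1}$.

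For $\pi=1$, separating two fibres from the other three cuts $6\cdot32=192$ edges. Moreover, $\Gamma_1$ contains a clique on five points $(i,y^i)$: take $y^i_j=1$ exactly when $j-i\equiv1$ or $2\pmod5$.

The disjoint union of $\Gamma_1$ and $\Gamma_{-1}$ is a class in the union of the two schemes, and it has a cut with 392 edges. A matrix in the algebra of this union has one value $\theta$ on all 640 edges. The pentagonal inequality on the clique forces $\theta\ge-\frac15$, so for unit diagonal we get $\frac14\langle L,X\rangle=320(1-\theta)\le384$.

**Proposition 7** *There is a scheme on 80 points, with five nondiagonal classes, in which one class is a graph with a cut of 392 edges, while $\frac14\langle L,X\rangle\le384$ for every $X$ in the Bose-Mesner algebra that has unit diagonal and satisfies the pentagonal inequalities.*

This applies to every relaxation that implies the pentagonal inequalities, however it is described. Using many copies of $\Gamma_{-1}$ brings the ratio of the two numbers arbitrarily close to $24/25$. For $W\geq0$, the ratio $\bar z_{\mathcal F}/z_{mc}$ is never below $0.878$. By [11], applying $\frac2\pi\arcsin$ to the entries of an optimal $X\in P\cap\mathcal A$ gives a convex combination of cut matrices with at least $0.878$ times its value, and this matrix is again in $\mathcal A$.

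Two questions remain open. We do not know whether $\bar z_{\mathcal F}<z_{mc}$ can occur for every family in case (b). And Theorem 4 concerns inequalities of bounded order, so it does not decide whether the degree four sum-of-squares relaxation can be restricted to the algebra.
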